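# POWERS OF THE INITIAL ERROR AND THE INVERSION-FREE MODIFICATION OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A method designed to avoid inverting the derivative should not need a good inverse in order to start. Let $f$ be a Fréchet differentiable mapping from an open subset $U$ of a Banach space $X$ into a Banach space $Y$. Given $x_0\in U$ and $G_0=G\in B(Y,X)$, the process of Ulm [19] is

$$G_{n+1}=(2-G_nf'(x_n))\,G_n, \tag{1}$$

$$x_{n+1}=x_n-G_{n+1}f(x_n). \tag{2}$$

It combines Newton's method with the iteration of Schulz [18]. This process and its relatives were studied in [3], [7], [11], [13].

Potra and Pták [16, Theorem 3.2] assume that $f'$ has a Lipschitz constant $\lambda$ on a sufficiently large ball and that

$$|1-Gf'(x_0)|\le e_0<1,\qquad \lambda|G_1|\le g_0,\qquad |G_1f(x_0)|\le r_0 .$$

They prove convergence, with estimates attained at every step, provided

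$$2r_0g_0\le(1-e_0^2)^2. \tag{3}$$

Later work refines or relaxes the smoothness assumption: see Galperin and Waksman [6], Galperin [5], Ezquerro and Hernández [4], and Argyros [1]. To our knowledge, these results still describe the initial error by a bound $e_0<1$ on its norm. Section 4 shows that criteria of this kind must degenerate as $e_0\to1$. Yet cheap choices of $G$, such as a multiple of $f'(x_0)^*$ or the inverse of the diagonal of $f'(x_0)$, often have $e_0$ close to one or equal to one.

We replace $e_0$ by information about the powers of

$$E=1-G_1f'(x_0)=(1-Gf'(x_0))^2 .$$

This is suggested by the affine case, in which $x_n-x_*=E^{2^n-1}(x_0-x_*)$ for every zero $x_*$. When $f'(x_0)$ is invertible, write $h=L\eta$ for the Kantorovich number. Here $\eta$ bounds $|f'(x_0)^{-1}f(x_0)|$ and $L$ is a Lipschitz constant of $f'(x_0)^{-1}f'$ on a ball specified below. There are three results.

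(i) Theorem 3.1 replaces (3) by a condition $2\rho\gamma\le1$ on two series formed with the powers of $E$, and needs no bound on $e_0$. It contains the theorem of Potra and Pták together with their error estimates. For positive splittings in $L^1$ it gives a Kantorovich condition with the full constant $\frac12$.

(ii) Theorem 3.4 applies even if these series diverge. It requires that $E$ satisfy a quantitative form of Ritt's condition, that $E^k\to0$ strongly, and that the normalized derivative have small oscillation. In particular, in Hilbert spaces the start $G=f'(x_0)^*/|f'(x_0)|^2$ succeeds whenever $h\le1/60$, whatever the condition number $q$ of $f'(x_0)$. For this start the right side of (3) is at most $4q^{-4}$.

(iii) Theorem 4.2 is a converse, for complex spaces with one coordinate adjoined and with $E^k\to0$ strongly. Some positive $h$ guarantees convergence if and only if $E$ satisfies Ritt's condition. For each such contraction $E$ on a Hilbert space, the largest admissible $h$ is determined up to an absolute factor.

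The numerical constants in (ii) and (iii) are not claimed to be optimal. Nor do we claim to include the refinements of [1], [4], [5], [6] for small $e_0$.

Throughout we write $A_n=G_{n+1}$, so that

$$x_{n+1}=x_n-A_nf(x_n),\qquad A_{n+1}=(2-A_nf'(x_{n+1}))A_n .$$

The following identities will be used several times.

**1.1.** *Let $A\in B(Y,X)$ and $D,D_*\in B(X,Y)$. Put $A'=(2-AD)A$ and $R=1-DA$. Then*

$$A'=A+AR,\qquad 1-DA'=R^2,\qquad 1-A'D_*=(1-AD_*)^2+A(D-D_*)AD_* .$$

Proof. Expand both sides. ∎

## 2. RATES OF CONVERGENCE AND DECAY OF POWERS

We begin with a comparison lemma for Kantorovich's quadratic majorant [10]. Let $\rho,\gamma>0$, $2\rho\gamma\le1$ and $0\le a\le1$. Put

$$\varphi(t)=\rho-t+\tfrac12\gamma t^2,\qquad d(t)=1-\gamma t,\qquad t_*=\frac{1-(1-2\rho\gamma)^{1/2}}{\gamma}.$$

A finite or infinite sequence of pairs $(t_n,a_n)$ is called *admissible* if $t_0=0$, $a_0=a$ and

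$$a_n\varphi(t_n)\le t_{n+1}-t_n\le\frac{\varphi(t_n)}{d(t_n)},\qquad a_{n+1}=a_n\bigl(2-a_nd(t_{n+1})\bigr).$$

Let $(\bar t_n,\bar a_n)$ be the sequence with equality on the left. It is the process (1)–(2) for the function $-\varphi$, with $x_0=0$ and $G_1=a$.

**2.1.** *Every admissible sequence satisfies $\bar t_n\le t_n<t_*$ and $0\le a_nd(t_n)\le1$, and $t_n$ is nondecreasing.*

Proof. Suppose $t_n<t_*$ and $0\le a_nd(t_n)\le1$. Then $\varphi(t_n)$ and $d(t_n)$ are positive, and the interval allowed for $t_{n+1}$ is nonempty. Strict convexity of $\varphi$ gives $t_n\le t_{n+1}<t_*$. Moreover

$$1-a_{n+1}d(t_{n+1})=(1-a_nd(t_{n+1}))^2\in[0,1].$$

This also shows that $(\bar t_n,\bar a_n)$ is admissible.

Now suppose $t_n\ge\bar t_n$ and $a_n\ge\bar a_n$. The function $t+\bar a_n\varphi(t)$ is nondecreasing for $t\ge\bar t_n$, so that

$$t_{n+1}\ge t_n+\bar a_n\varphi(t_n)\ge\bar t_{n+1}.$$

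For fixed $d>0$ the function $s(2-sd)$ increases as long as $sd\le1$. Hence $a_{n+1}\ge\bar a_n(2-\bar a_nd(t_{n+1}))\ge\bar a_{n+1}$. ∎

The second theorem uses the following condition on $E\in B(X)$, with constants $1\le M\le\mu$:

$$|E^k-E^l|\le\min\Bigl(M,\ \mu\,\frac{l-k}{l}\Bigr)\qquad(0\le k<l). \tag{4}$$

On a complex space define

$$\kappa(E)=\sup\bigl\{|(1-E)(z-E)^{-1}|\ ;\ |z|>1,\ z\notin\sigma(E)\bigr\}.$$

Since $(1-E)(z-E)^{-1}=1+(1-z)(z-E)^{-1}$, finiteness of $\kappa(E)$ is *Ritt's condition*: the spectrum lies in the closed unit disc and $(z-1)(z-E)^{-1}$ is bounded outside it. We use the theorem of Nagy and Zemánek [14] and Lyubich [12] that Ritt's condition holds if and only if there are constants $C_0,C_1$ with

$$|E^k|\le C_0,\qquad (k+1)\,|E^k(1-E)|\le C_1\qquad(k\ge0). \tag{5}$$

**2.2.** *Condition* (4) *holds in each of the following cases:*

(a) *$X$ is a Hilbert space and $E$ is Hermitian, $0\le E\le1$, with $M=\mu=1$;*

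(b) *$|E|\le e<1$, with $M=2$ and $\mu=2/(1-e)$;*

(c) *$X$ is complex and $\kappa(E)<\infty$, with some $M$ and $\mu$;*

(d) *$X$ is a complex Hilbert space, $|E|\le1$ and $\kappa(E)<\infty$, with $M=2$ and $\mu=4\max(1,\kappa(E))$.*

Proof. (a) For $0\le t\le1$ we have

$$0\le t^k-t^l=(1-t)\sum_{k\le i<l}t^i\le\frac{l-k}{l}\,(1-t)\sum_{0\le i<l}t^i\le\frac{l-k}{l}.$$

(b) Use $|E^k-E^l|\le2e^k$, $\;l/(l-k)\le k+1$ and $(k+1)e^k\le1/(1-e)$.

(c) By (5), $|E^k-E^l|$ is at most $2C_0$ and at most $C_1(l-k)/(k+1)$. Use the first bound for $k<l/2$ and the second otherwise. This gives (4) with $M=2C_0$ and $\mu=\max(4C_0,2C_1)$.

(d) It suffices to obtain (5) with $C_0=1$ and $C_1=\sqrt3\,\kappa$, where $\kappa=\kappa(E)$. We use a Parseval argument of the kind familiar from semigroup theory [17]. The function $\Psi(w)=\sum_k w^kE^k(1-E)$ satisfies $|\Psi(w)|\le\kappa/|w|$ in the unit disc, hence $|\Psi(w)|\le\kappa$ by the maximum principle. For $l\le k$, the coefficient of $w^l$ in $\Psi(w)\sum_{i\le k}w^iE^ix$ is $(l+1)E^l(1-E)x$. Therefore

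$$\frac{(k+1)^3}{3}\,|E^k(1-E)x|^2\le\sum_{l\le k}(l+1)^2|E^l(1-E)x|^2\le\kappa^2(k+1)|x|^2.\qquad∎$$

We also need some numerical sums. Below, $N$ runs through $2,4,8,\dots$, and $\sum_{b+c=N}$ extends over ordered pairs of *odd* positive integers.

**2.3.** *For every $\nu\ge1$,*

$$\sum_N\sum_{b+c=N}(bc)^{-1}\le2.7,\qquad \sum_N\sum_{b+c=N}(bc)^{-3/4}\le5.7, \tag{6}$$

$$\sum_N\sum_{b+c=N}(\nu/b)^{3/4}\min\bigl(1,(\nu/c)^{3/4}\bigr)\le25\,\nu, \tag{7}$$

$$\sum_N(N-1)^{-1}\le1.62,\qquad \sum_N(N-1)^{-3/4}\le2.5 . \tag{8}$$

Proof. For $0<\alpha\le1$ let $H_\alpha(N)$ be the sum of $b^{-\alpha}$ over odd $b<N$. By convexity, $H_\alpha(N)\le1+\frac12\int_2^Nt^{-\alpha}\,dt$. Thus

$$H_1(2^l)\le1+\tfrac12(l-1)\log2,\qquad H_{3/4}(N)\le2N^{1/4}-1.37 .$$

From $(bc)^{-1}=N^{-1}(b^{-1}+c^{-1})$ we obtain

$$\sum_{b+c=N}(bc)^{-\alpha}\le2N^{-\alpha}H_\alpha(N).$$

The sums in (6) are therefore at most

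$$2+\log2<2.7\qquad\text{and}\qquad\frac{4}{2^{1/2}-1}-\frac{2.74}{2^{3/4}-1}<5.7 .$$

The same bounds show that the inner sum in (7) is at most $\nu\min(2y^{1/4},4y^{-1/2})$, where $y=N/\nu$. Both entries of the minimum equal $2^{4/3}$ at $y=2^{4/3}$. Splitting there and summing two geometric series gives the bound

$$2^{4/3}\Bigl(\frac1{1-2^{-1/4}}+\frac1{1-2^{-1/2}}\Bigr)\nu<25\,\nu .$$

Finally, the sums in (8) are at most $1+\frac13+\frac87\cdot\frac14$ and $(1-2^{-3/4})^{-1}$, respectively. ∎

## 3. THE ALGORITHM

Summing norms along an orbit is a classical way of renorming a space. Here the sum satisfies an inequality, (9) below, which is preserved both by a change of the derivative and by the update (1). For $y\in Y$ put

$$p(y)=\sum_{k=0}^\infty|E^kG_1y|\in[0,\infty].$$

**3.1. Theorem.** *Let $X,Y$ be Banach spaces, let $f:U\to Y$ be Fréchet differentiable on an open neighbourhood $U$ of $x_0$, and let $G\in B(Y,X)$. Suppose that positive numbers $\rho,\gamma$ satisfy*

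1° *$p(f(x_0))\le\rho$;*

2° *$p\bigl((f'(x)-f'(x'))v\bigr)\le\gamma\,|x-x'|\,|v|$ for all $x,x'\in U$ and $v\in X$;*

3° *$2\rho\gamma\le1$;*

4° *$U$ contains the closed ball with centre $x_0$ and radius $t_*$.*

*Then the process* (1)–(2) *stays in this ball and converges to a point $x_*$ with $G_1f(x_*)=0$. If $a\in[0,1]$ is such that $a\,p(y)\le|G_1y|$ whenever $p(y)<\infty$, then*

$$|x_*-x_n|\le t_*-\bar t_n,\qquad n=0,1,2,\dots$$

Proof. Fix such an $a$; the value $0$ is always allowed. On the subspace $Y_0=\{y;\ p(y)<\infty\}$ the function $p$ is a seminorm. We construct inductively an admissible sequence $(t_n,a_n)$ such that

$$|x_n-x_0|\le t_n,\qquad p(f(x_n))\le\varphi(t_n),$$

$$p(R_ny)+d(t_n)\,\ell_n(y)\le p(y)\qquad(y\in Y_0), \tag{9}$$

where

$$R_n=1-f'(x_n)A_n,\qquad \ell_n(y)=\max\bigl(|A_ny|,\ |A_0y|,\ a_np(y)\bigr).$$

Since $A_0R_0=EA_0$, we have $p(R_0y)+|A_0y|=p(y)$. Together with 1° this settles $n=0$.

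Suppose the assertions hold for $n$. Write $d=d(t_n)$ and

$$s=\max\bigl(|A_nf(x_n)|,\ |A_0f(x_n)|,\ a_n\varphi(t_n)\bigr).$$

Then

$$p(R_nf(x_n))+ds\le\varphi(t_n). \tag{10}$$

If $s$ is one of the first two entries, this follows directly from (9). If it is the third, (9) gives $p(R_nf(x_n))\le(1-da_n)\,p(f(x_n))\le(1-da_n)\,\varphi(t_n)$.

By (10), the choice $t_{n+1}=t_n+s$ extends the admissible sequence. Since $|x_{n+1}-x_n|\le s$, Lemma 2.1 gives $|x_{n+1}-x_0|\le t_{n+1}<t_*$. Next,

$$f(x_{n+1})=R_nf(x_n)+\bigl[f(x_{n+1})-f(x_n)-f'(x_n)(x_{n+1}-x_n)\bigr].$$

Each partial sum of the series defining $p$ is a continuous seminorm on $Y$. Applying the mean value inequality to these seminorms and using 2°, we see that the value of $p$ at the bracket is at most $\frac12\gamma s^2$. Hence

$$p(f(x_{n+1}))\le\varphi(t_n)-ds+\tfrac12\gamma s^2=\varphi(t_{n+1}).$$

It remains to prove (9) for $n+1$. Put $R=1-f'(x_{n+1})A_n$ and $d'=d(t_{n+1})=d-\gamma s>0$. By 2°, $p(Ry)\le p(R_ny)+\gamma s|A_ny|$. Thus (9) yields

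$$p(Ry)+d'\ell_n(y)\le p(y)\qquad(y\in Y_0). \tag{11}$$

In particular $R$ maps $Y_0$ into itself. By 1.1, $R_{n+1}=R^2$ and $A_{n+1}=A_n+A_nR$. Applying (11) to $Ry$ and to $y$, we get

$$p(R_{n+1}y)+d'\bigl(\ell_n(y)+\ell_n(Ry)\bigr)\le p(y).$$

The sum in parentheses dominates both $|A_{n+1}y|$ and $|A_0y|$. For the third entry of $\ell_{n+1}$, two applications of (11) give

$$p(R_{n+1}y)\le(1-d'a_n)^2p(y)=(1-d'a_{n+1})\,p(y).$$

This completes the induction.

Both $|x_{n+1}-x_n|$ and $|A_0f(x_n)|$ are at most $t_{n+1}-t_n$, and $t_n<t_*$. So $x_n$ converges to a point $x_*$ of the ball, $G_1f(x_*)=0$, and $|x_*-x_n|\le t_*-t_n\le t_*-\bar t_n$. ∎

Under the hypotheses of [16] we have $p(y)\le|G_1y|/(1-e_0^2)$, and we may take

$$a=1-e_0^2,\qquad\rho=r_0/a,\qquad\gamma=g_0/a .$$

Then 3° is exactly (3). The numbers $t_*-\bar t_n$ are the errors of the process for a scalar quadratic, that is, the estimates $s(w^n(r_0,e_0))$ of [16]. Also $Gf(x_*)=0$, because $2-Gf'(x_0)$ is invertible. Thus Theorem 3.1 contains the theorem of Potra and Pták. (We read their radius as $s(r_0,e_0)=t_*$; the printed formula has an extra term.)

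For every $a\in(0,1]$ the example $f=-\varphi$ attains the estimates of Theorem 3.1, and it has no zero when 3° fails.

Here is a case in which the quality of $G$ drops out of the criterion altogether.

**3.2.** *Let $X=Y$ be a real $L^1$ space, and let $f'$ have Lipschitz constant $\lambda>0$ on $U$. Suppose that $D=f'(x_0)$ is invertible and that $D^{-1}$, $G$ and $1-GD$ are positive operators. Let $v$ be the pointwise modulus of $f(x_0)\ne0$. Then* 1° *and* 2° *of Theorem* 3.1 *hold with $\rho=|D^{-1}v|$ and $\gamma=\lambda|D^{-1}|$, so that* 3° *reads*

$$\lambda\,|D^{-1}|\,|D^{-1}v|\le\tfrac12 .$$

Proof. The operators $E$ and $G_1=G+(1-GD)G$ are positive, and

$$\sum_{k<n}E^kG_1=(1-E^n)D^{-1}\le D^{-1}.$$

The norm is additive on the positive cone. Hence $p(y)\le|D^{-1}\tilde y|\le|D^{-1}|\,|y|$, where $\tilde y$ is the pointwise modulus of $y$. ∎

When $f(x_0)$ has one sign, this is Kantorovich's condition for Newton's method itself. The statement applies, for instance, to a nonsingular M-matrix $D$ with $G$ the inverse of its diagonal. Then $G_1$ is invertible and $f(x_*)=0$. For the tridiagonal matrix $(-1,2,-1)$ of order at least three we have $|1-GD|=1$ in this norm, so (3) gives nothing.

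The series $p$ may diverge in quite regular situations. On $\ell^2$ let $f(x)=x-v$, $x_0=0$, $v=(1/j)_{j\ge1}$ and $E=\operatorname{diag}(1-2^{-j})$. The terms of $p(f(x_0))$ with $2^{j-1}<k\le2^j$ add up to at least $1/(8j)$. To cover such cases we compare $A_n$ with its value $1-E^{2^n}$ for the affine problem. The next lemma shows that the perturbations introduced at different steps do not accumulate. Its proof uses variation of constants with smoothing estimates, as is customary for parabolic equations.

**3.3.** *Let $E\in B(X)$ satisfy* (4)*, and let $(\alpha,\delta,\varepsilon)$ be one of the triples*

$$\text{(I)}\quad\Bigl(1,\ \frac18,\ \frac1{42\mu^2}\Bigr),\qquad\qquad\text{(II)}\quad\Bigl(\frac34,\ \frac1{12},\ \frac1{700M\mu}\Bigr).$$

*Put $\chi(u)=\min(M,\mu/u)+\delta u^{-\alpha}$. Suppose that $A_0=1-E$ and that, for $j<n$,*

$$A_{j+1}=(2-A_jD_{j+1})A_j,\qquad|1-D_{j+1}|\le\varepsilon .$$

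*Let $Z_n=A_n-(1-E^{2^n})$. Then, for every $k\ge0$ and $u=1+2^{-n}k$,*

$$|E^kZ_n|,\ |Z_nE^k|\le\delta u^{-\alpha},\qquad\qquad|E^kA_n|,\ |A_nE^k|\le\chi(u). \tag{12}$$

Proof. By (4), the bounds for $A_n$ follow from those for $Z_n$. We have $Z_0=0$, and the last identity of 1.1 with $D_*=1$ gives

$$Z_{j+1}=E^{2^j}Z_j+Z_jE^{2^j}+W_j,\qquad W_j=A_j(1-D_{j+1})A_j-Z_j^2 .$$

Each odd pair with sum $2N$ arises exactly once from an odd pair with sum $N$ by adding $N$ to one entry. Consequently, by induction,

$$Z_n=\sum_{j<n}\ \sum_{b+c=2^{n-j}}E^{2^j(b-1)}\,W_j\,E^{2^j(c-1)}. \tag{13}$$

Assume (12) for all indices $j<n$, and multiply (13) on the left by $E^k$. Consider a term with $N=2^{n-j}$. In (12) for the index $j$, the power of $E$ on the right corresponds to the argument $c$. The power on the left corresponds to

$$b+2^{-j}k=b+N(u-1)\ge bu .$$

It follows that

$$|E^kZ_n|\le\sum_N\sum_{b+c=N}\bigl(\varepsilon\,\chi(bu)\,\chi(c)+\delta^2(buc)^{-\alpha}\bigr).$$

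In case (I), $\chi(t)\le\frac98\mu/t$ for $t\ge1$. By (6),

$$u\,|E^kZ_n|\le2.7\Bigl(\frac{81}{64\cdot42}+\frac1{64}\Bigr)<\frac18 .$$

In case (II), put $\nu=\mu/M$. Then $\chi(t)\le\frac{13}{12}M\min\bigl(1,(\nu/t)^{3/4}\bigr)$ for $t\ge1$. By (7) and (6),

$$u^{3/4}|E^kZ_n|\le\frac{25}{700}\Bigl(\frac{13}{12}\Bigr)^2+\frac{5.7}{144}<\frac1{12}.$$

The estimate of $Z_nE^k$ is obtained by exchanging left and right. ∎

In the next theorem, $F$ is a normalized form of $f$. If $f'(x_0)$ is invertible, one takes $F=f'(x_0)^{-1}f$. If $e_0<1$, one may take $F=(Gf'(x_0))^{-1}Gf$. In general, 1° is a range condition of the kind used for ill-posed problems [9].

**3.4. Theorem.** *Let $X,Y$ be Banach spaces, let $f:U\to Y$ be Fréchet differentiable on an open neighbourhood $U$ of $x_0$, and let $G\in B(Y,X)$ and $\eta>0$. Suppose that*

1° *$Gf=Gf'(x_0)F$ for a Fréchet differentiable $F:U\to X$ with $F'(x_0)=1$ and $|F(x_0)|\le\eta$;*

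2° *$E$ satisfies* (4)*, and $E^kx\to0$ for every $x\in X$;*

3° *$U$ contains the closed ball $V$ with centre $x_0$ and radius $m=1.4\,M\eta$;*

4° *for all $x\in V$,*

$$|F'(x)-1|\le\varepsilon=\max\Bigl(\frac1{42\mu^2},\ \frac1{700M\mu}\Bigr).$$

*Then the process* (1)–(2) *stays in $V$ and converges to the only zero $x_*$ of $F$ in $V$, which is also the only zero of $Gf$ in $V$.*

*Suppose, moreover, that $F'$ has a Lipschitz constant $L$ on $V$ with $Lm\le\varepsilon$ (this implies* 4°*), and that $|E^{2^{n_0}}|\le\frac14$ for some $n_0$. Then*

$$|x_*-x_{n_0+i}|\le2^{1-2^i}m,\qquad i=0,1,2,\dots \tag{14}$$

Proof. Write $D=f'(x_0)$. By (1), each $G_n$ has the form $P_nG$ with $P_n\in B(X)$. Hence $G_nf=G_nDF$ and $G_nf'=G_nDF'$. So the pairs $(x_n,G_nD)$ obey (1)–(2) for $F$, with the same $E$. The operator $GD$ is injective, since $E$ fixes its kernel, so $Gf$ and $F$ have the same zeros. We may therefore assume $f=F$, and then $A_0=1-E$. Choose the triple of 3.3 which corresponds to $\varepsilon$.

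The mapping $x\mapsto x-F(x)$ has Lipschitz constant $\varepsilon\le\frac1{42}$ on $V$. It maps the closed ball of radius $\frac{42}{41}\eta$ about $x_0$ into itself. Thus $F$ has exactly one zero $x_*$ in $V$, and $|x_*-x_0|\le\frac{42}{41}\eta$. Letting $l\to\infty$ in (4) and using 2°, we also obtain $|E^k|\le M$.

Put $y_j=x_j-x_*$. We show by induction that

$$x_j\in V,\qquad|y_j|\le\tfrac43M|y_0| .$$

This is clear for $j=0$. Assume it for $j<n$. By 4°, $F(x_j)=y_j-v_j$ with $|v_j|\le\varepsilon|y_j|$. In the notation of 3.3, with $D_j=F'(x_j)$, we have

$$y_{j+1}=E^{2^j}y_j+A_jv_j-Z_jy_j ,$$

whence

$$y_n=E^{2^n-1}y_0+\sum_{j<n}E^{2^n-2^{j+1}}(A_jv_j-Z_jy_j).$$

The operators $A_j$ with $j<n$ involve derivatives at points of $V$ only. So (12) applies to them, with $u=2^{n-j}-1$, and gives

$$|y_n-E^{2^n-1}y_0|\le\sum_{l=1}^n\omega_l\,|y_{n-l}|,\qquad\omega_l=\varepsilon\chi(2^l-1)+\delta(2^l-1)^{-\alpha}. \tag{15}$$

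Since $\chi(u)\le(1+\delta)\mu u^{-\alpha}$ for $u\ge1$, it follows from (8) that $\sum_l\omega_l$ is at most

$$1.62\Bigl(\frac9{8\cdot42}+\frac18\Bigr)<\frac14\quad\text{in case (I)},\qquad 2.5\Bigl(\frac{13}{12\cdot700}+\frac1{12}\Bigr)<\frac14\quad\text{in case (II)}.$$

The sum in (15) is therefore at most $\frac13M|y_0|$. Both $E^{2^n-1}$ and $1-E^{2^n-1}$ have norm at most $M$. Hence $|y_n|$ and $|x_n-x_0|=|y_n-y_0|$ are both at most

$$\tfrac43M|y_0|\le\tfrac{56}{41}M\eta<m .$$

This completes the induction.

The sequence $y_n$ is bounded and $E^{2^n-1}y_0\to0$. So (15) gives $\limsup|y_n|\le\frac14\limsup|y_n|$, and $x_n\to x_*$.

To prove (14), put

$$D_*=F'(x_*),\qquad\theta_n=|1-A_nD_*|,\qquad\xi_n=L|y_n|,\qquad\sigma_n=\theta_n+3\xi_n .$$

We have $\xi_n\le Lm\le\frac1{42}$ and, by (12), $|1-A_{n_0}|\le\frac14+\frac18$. Thus

$$\sigma_{n_0}\le\frac38+\frac{11}{8}\cdot\frac1{42}+\frac3{42}<\frac12 .$$

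Suppose $\sigma_n\le\frac12$. Then $|A_nD_*|\le1.5$ and $|A_n|\le1.5\cdot\frac{42}{41}<1.6$. From

$$y_{n+1}=(1-A_nD_*)y_n-A_n\bigl(F(x_n)-D_*y_n\bigr)$$

we get $|y_{n+1}|\le(\theta_n+0.8\,\xi_n)|y_n|\le\sigma_n|y_n|$. The last identity of 1.1 gives $\theta_{n+1}\le\theta_n^2+2.4\,\xi_{n+1}$. Therefore

$$\sigma_{n+1}\le\theta_n^2+5.4\,(\theta_n+0.8\,\xi_n)\,\xi_n\le\sigma_n^2 .$$

Hence $\sigma_{n_0+i}\le2^{-2^i}$. Multiplying these bounds and using $|y_{n_0}|\le m$ gives (14). ∎

In terms of $h=L\eta$, the condition $Lm\le\varepsilon$ holds as soon as

$$h\le\frac1{980\,M^2\mu}. \tag{16}$$

By 2.2(a) it also holds when $X$ is a Hilbert space, $E$ is Hermitian, $0\le E\le1$ and $h\le1/60$. This covers the adjoint start, which is classical for inverting a fixed matrix [2], [15].

**3.5.** *Let $X,Y$ be Hilbert spaces and let $D=f'(x_0)$ be injective. Suppose $f=DF$, where $F$ is Fréchet differentiable on $U$ and $|F(x_0)|\le\eta$. Suppose $F'$ has a Lipschitz constant $L$ on the closed ball of radius $m=1.4\,\eta$ about $x_0$, and that this ball lies in $U$. If*

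$$L\eta\le\tfrac1{60},\qquad G=\Delta^{-2}D^*,\qquad\Delta\ge|D|,$$

*then the process* (1)–(2) *converges to a zero of $f$. If $D$ is invertible and $q=\Delta|D^{-1}|$, then* (14) *holds with $n_0=\lceil2\log_2q\rceil$.*

Proof. Injectivity of $D$ gives $F'(x_0)=1$. The operator $E=(1-\Delta^{-2}D^*D)^2$ is Hermitian, satisfies $0\le E\le1$, and has no nonzero fixed vector. So $E^k\to0$ strongly, and Theorem 3.4 applies with $M=\mu=1$. If $D$ is invertible, then $|E^{2^{n_0}}|\le(1-q^{-2})^{2q^2}<\frac14$. ∎

The first assertion allows $D$ to be compact on an infinite-dimensional space, in which case $e_0=1$. We have not determined the best constant in place of $1/60$; it cannot exceed $\frac12$.

## 4. SHARPNESS

Let $X\ne\{0\}$ be a complex Banach space, $E_0\in B(X)$ and $E=E_0^2$. On $\hat X=X\oplus\mathbb C$, with norm $(|x|^2+|\tau|^2)^{1/2}$, put $\hat G=(1-E_0)\oplus1$.

Let $\mathcal F(h)$ be the class of differentiable mappings $f:\hat X\to\hat X$ such that $f'(0)=1$ and $f'$ has a Lipschitz constant $L$ with $L|f(0)|\le h$. We start the process at $0$ with the operator $\hat G$, so that the initial error is $E_0\oplus0$. The construction below uses the rank one perturbation known from the theory of stability radii [8].

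**4.1.** *If $h>1/\kappa(E)$, then $\mathcal F(h)$ contains a quadratic mapping for which the iterates are unbounded.*

Proof. Write $T=1-E$. Choose $z$ with $|z|>1$ and a unit vector $v$ such that $w=(z-E)^{-1}Tv$ has norm greater than $1/h$. By the Hahn–Banach theorem there is an operator $K$ with $Kw=v$ and $|K|=1/|w|<h$. With $D=1-K$ we have

$$(1-TD)w=(E+TK)w=zw .$$

This relation persists when $w$ is replaced by a small nonzero multiple. We may thus assume $|K|\,(1+|Dw|^2)^{1/2}\le h$. Define

$$f(x,\tau)=(x-\tau Kx-Dw,\ \tau-1).$$

Then $f'(0)=1$. By the Cauchy–Schwarz inequality, $|K|$ is a Lipschitz constant of $f'$, so $f\in\mathcal F(h)$.

All derivatives of $f$, and hence all $G_n$, are block upper triangular with lower right entry $1$. Let $B_n$ be the upper left block of $G_{n+1}$. We have $G_1=T\oplus1$, and $\tau_n=1$ for $n\ge1$. Therefore

$$B_0=T,\qquad B_{n+1}=(2-B_nD)B_n,\qquad x_{n+1}-w=(1-B_nD)(x_n-w).$$

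Thus $1-B_nD=(1-TD)^{2^n}$ and $x_n=(1-z^{2^n-1})\,w$, which is unbounded. ∎

**4.2. Theorem.** *Suppose $E^kx\to0$ for every $x\in X$. Let $h(E_0)$ be the supremum of those $h\ge0$ for which the process converges to a zero for every $f\in\mathcal F(h)$. Then*

1° *$h(E_0)>0$ if and only if $E$ satisfies Ritt's condition;*

2° *if $X$ is a Hilbert space and $|E|\le1$, then*

$$\frac1{16000\,\kappa(E)}\le h(E_0)\le\frac1{\kappa(E)} .$$

Proof. The value $h=0$ is admissible, because a member of $\mathcal F(0)$ is affine or vanishes at $0$. By 4.1, $h(E_0)\le1/\kappa(E)$ in every Banach space. In particular $h(E_0)=0$ when $\kappa(E)=\infty$.

Let $\kappa(E)<\infty$. By Abel's theorem,

$$(1-E)(z-E)^{-1}x=\sum_kz^{-k-1}E^k(1-E)x\to x\qquad(z\downarrow1).$$

Hence $\kappa(E)\ge1$ and $\kappa(E\oplus0)=\kappa(E)$. By 2.2(c), the operator $E\oplus0$ satisfies (4). Theorem 3.4 with $F=f$, together with (16), gives $h(E_0)\ge1/(980M^2\mu)>0$. In case 2° we may take $M=2$ and $\mu=4\kappa(E)$, by 2.2(d). ∎

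We can now say how much the norm $e_0$ alone reveals. By 2.2(b) and (16), in any Banach space the condition $h\le(1-e_0^2)/7840$ suffices, with $L$ taken on the ball of radius $2.8\,\eta$. Conversely, for $X=\mathbb C$ and $E_0=ie_0$, letting $z\to-1$ gives $\kappa(E)\ge(1+e_0^2)/(1-e_0^2)$. So divergence is possible for every

$$h>\frac{1-e_0^2}{1+e_0^2}.$$

The best bound on $h$ in terms of $e_0$ alone is therefore of exact order $1-e_0^2$. On the other hand, the operator $E_0=e_0$ has the same norm and admits $h=1/60$ for every $e_0<1$.
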